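\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\begin{document}

\title[Credible balls for stochastic volatility]{Honest adaptive credible balls for a H\"older continuous stochastic diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

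\subjclass[2020]{Primary: 62G15, Secondary: 62G10, 62G20, 62M05}
\keywords{Adaptive confidence set; Credible ball; Diffusion coefficient; Exact minimax asymptotics; Optimal tracking; Stochastic volatility}

\begin{abstract}
We study uncertainty quantification for the path of a diffusion coefficient, given $n$ equidistant observations on a fixed time interval. The coefficient may be any adapted process with H\"older paths of order $\la>1/2$, so it can react to past returns. We prove that an honest $L_2$-confidence set can adapt to a smoothness $\mu\ge\la$ if and only if $\mu\le 2\la-1/2$. The classical range $\mu\le2\la$ remains attainable when the coefficient is independent of the driving noise. The optimal radius is achieved by a ball built from one-step forecasts and, for $\mu\le1$, by a calibrated credible ball of the inverse Gamma histogram posterior. For every $\la>1/2$ we also find the exact limit of the minimax error in the underlying testing problem. It is determined by the least mean square error with which a non-anticipating H\"older path can track a Brownian motion. For Lipschitz constant $L$ and separation $cn^{-3/8}$, the limiting type II error at level $\alpha$ is $\Phi(z_\alpha-c^4/(4L))$.
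\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem description}
Suppose that the process
\begin{equation}\label{sde}
\dd X_t=b_t\,\dd t+\sqrt{v_t}\,\dd W_t,\qquad X_0=0,\quad t\in[0,1],
\end{equation}
is observed at the times $t_i=i/n$, $i=0,\ldots,n$. The object of interest is the path of the diffusion coefficient $v$.

For a deterministic $v$ of H\"older order $\la\le1$, \cite{gmss} showed that a histogram prior with independent inverse Gamma heights gives the optimal $L_2$-contraction rate $n^{-\la/(2\la+1)}$. Three questions remain open in their paper. The number of bins is selected from the data without supporting theory. The frequentist coverage of the credible sets is not established. Finally, a random $v$ is discussed only when it is independent of $W$, whereas in most financial models volatility responds to returns.

We treat these questions together. When the smoothness is unknown and the volatility may respond to returns, can the data tell us how accurate an estimate of its path is?

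\subsection{Related literature}
For a fixed regression function or density the answer is classical. An $L_2$-confidence set that is honest over a ball of smoothness $\la$ can adapt to smoothness $\mu$ exactly when $\mu\le2\la$; see \cite{juditsky}, \cite{cailow}, \cite{robins} and \cite{bullnickl}. The limit comes from the testing rate $n^{-2\la/(4\la+1)}$ of \cite{ingster}, whose exact constant over Sobolev ellipsoids is due to \cite{ermakov}. For the Bayesian side of this theory see \cite{szabo}. These results rely on the unknown function being independent of the noise.

Adaptive point estimation of a random volatility path is studied, under microstructure noise, by \cite{hms}. A random coefficient is handled numerically, with a Markov chain prior, in \cite{gmss2}. The closest work on testing is \cite{bull}. He allows a semimartingale signal to depend on past noise, and shows that detection in the supremum norm is then about as hard as in regression. \cite{brutsche} find the exact constant for testing constancy of a deterministic H\"older coefficient of order at most one, in a supremum-type distance. Their Remark~3.8 leaves stochastic volatility for further research. We know of no earlier determination of the adaptation range, or of exact testing asymptotics, for an adapted H\"older coefficient.

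\subsection{Approach and results}
In the $L_2$-norm, dependence on past noise changes the answer. Put
\[
\eps_n(\mu)=n^{-\mu/(2\mu+1)},\qquad \rho_n=n^{-1/2+1/(8\la)}.
\]
For every $\la>1/2$ we prove the following.
\begin{enumerate}[(i)]
\item There is an honest ball of radius $O_{\pp}(\eps_n(\mu)\vee\rho_n)$ at smoothness $\mu$ (Theorem~\ref{thm:upper}). For $\mu\le1$ it can be taken to be a credible ball for the posterior of \cite{gmss} (Corollary~\ref{cor:bayes}).
\item The minimax error for testing $v\equiv1$ at separation $c\rho_n$ converges, for every $c>0$, to a Gaussian expression that we identify (Theorem~\ref{thm:sharp}).
\item Honest adaptation is possible if and only if $\mu\le2\la-1/2$ (Theorem~\ref{thm:window}).
\end{enumerate}

For (i) we estimate the loss of an estimator, as \cite{robins} do. Their sample splitting is unavailable, because $v$ can depend on both halves of the sample. We replace it by prequential evaluation of forecasts in the sense of \cite{dawid}. One anticipating term remains. We bound it pathwise, as in Young integration, and it is the source of the rate $\rho_n$.

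For the lower bound we construct a fluctuating conditional variance under which the returns are exactly i.i.d.\ Gaussian. The construction is inspired by non-canonical representations of Brownian motion, see \cite{jeulinyor} and \cite{rasonyi}, and resembles the output theorem of \cite{burke}. This hidden variance moves like a random walk and is too rough to belong to the model. We therefore follow it with a H\"older path, so that only the tracking error is visible in the data. The optimal test is built from the residual of the same tracking problem, which is why the constants match.

\subsection{Organisation of this paper}
Section~\ref{sec:setup} describes the model and the procedures. The results are stated and discussed in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs}. Appendix~\ref{sec:app} contains the lemmas on tracking.

\subsection{Frequently used notation}
The norm and inner product of $L_2[0,1]$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. A vector in $\mathbb R^n$ is identified with the step function equal to its $i$th entry on $I_i=[t_{i-1},t_i)$. For a random variable, $\|\cdot\|_{L^p}$ is the $p$th moment norm. With $r$ the largest integer strictly below $\la$, set
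\[
[f]_\la=\sup_{t\ne u}\frac{|f^{(r)}(t)-f^{(r)}(u)|}{|t-u|^{\la-r}}.
\]
We write $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $F_k$ for the $\chi^2_k$ distribution function. Constants implied by $\lesssim$ and $\asymp$ depend neither on $n$ nor on the member of the model class under consideration.

\section{Assumptions and Bayesian setup}\label{sec:setup}

Constants $0<\kappa<1<\mathcal K$ and $\bar b\ge0$ are fixed throughout.

\begin{assump}\label{standing}
Equation \eqref{sde} holds on a filtered probability space satisfying the usual conditions, and
\begin{enumerate}[(a)]
\item $W$ is an $(\mathcal F_t)$-Brownian motion;
\item $b$ is progressively measurable and $|b|\le\bar b$;
\item $v$ is adapted, with $\kappa\le v\le\mathcal K$ and $[v]_\la\le L$ almost surely.
\end{enumerate}
\end{assump}

Let $\mm(\la,L)$ be the class of all such models and $\mm_0(\la,L)$ the subclass with $b=0$. A model is \emph{exogenous} if the whole path $v$ is $\mathcal F_0$-measurable. This covers deterministic coefficients and coefficients drawn independently of $W$ at time zero. We write $\pp_1$ for the model with $v\equiv1$ and $b=0$. Unless stated otherwise, $\la>1/2$. The data enter through
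\[
Z_i=\sqrt n\,(X_{t_i}-X_{t_{i-1}}),\qquad U_i=Z_i^2,\qquad i=1,\ldots,n.
\]

Fix $\bar\mu\ge\la$, the largest smoothness to which we try to adapt, and put $q=\lceil\bar\mu\rceil-1$. For $k=1,\ldots,n$ define a forecast $g^{(k)}\in\mathbb R^n$ as follows. Fit a polynomial of degree at most $q$ by least squares to the $k\wedge(i-1)$ values preceding $U_i$. Evaluate it at $i$ and truncate to $[\kappa,\mathcal K]$ to obtain $g^{(k)}_i$. If $k\wedge(i-1)\le q$, put $g_i^{(k)}=1$.

For $j\ge0$ let $P_j$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are polynomials of degree at most $q$ on each set $\{i:(l-1)2^{-j}<i/n\le l2^{-j}\}$. Take $j_n=\lfloor(\log_2n)/(2\la)\rfloor$ and $P=P_{j_n}$, with matrix entries $P_{il}$. We estimate the loss of a forecast $g$ by
\[
\mathcal L(g)=\|U-g\|_2^2-\|U-PU\|_2^2-\frac{2}{3n}\sum_{i=1}^nP_{ii}U_i^2 .
\]
Let $\hat v$ minimise $\mathcal L$ among $g^{(1)},\ldots,g^{(n)}$. For a constant $C_0$, define
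\begin{equation}\label{ball}
\widehat C_n=\{w:\|w-\hat v\|_2\le\widehat R\},\qquad \widehat R^2=2\mathcal L(\hat v)_++C_0\rho_n^2 .
\end{equation}

The posterior of \cite{gmss} uses $N=\lfloor n/m\rfloor$ bins. Each holds $m$ increments, except that the last also takes the remainder. The heights are a priori independent $\mathrm{IG}(\alpha_0,\beta_0)$ variables. Under the Gaussian pseudo-likelihood with zero drift they stay independent, and the height on a bin with $m_k$ increments has posterior law
\begin{equation}\label{post}
\mathrm{IG}\Big(\alpha_0+\frac{m_k}2,\ \beta_0+\frac12\sum_{i\text{ in the bin}}U_i\Big).
\end{equation}
Call this posterior $\Pi_m$ and its mean $\bar v_m$. For $4\le m\le n$ and $\alpha\in(0,1)$ put
\[
\tau_m^2=\int\|w-\hat v\|_2^2\,\Pi_m(\dd w),\qquad
D_m=\{w:\|w-\bar v_m\|_2\le\widehat R+\tau_m/\sqrt\alpha\},
\]
and let $\hat m$ minimise $\tau_m$. By \eqref{post}, $\tau_m$ is available in closed form.

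\section{Asymptotic theory}\label{sec:theory}

\subsection{Generalities}
A confidence set $C_n$ is a subset of $L_2[0,1]$ computed from the data, such that membership and diameter are measurable. Its target is the realised path $v$.

\begin{defin}
The sets $C_n$ are \emph{honest} at level $1-\alpha$ over a class of models if, for all large $n$, $\pp(v\in C_n)\ge1-\alpha$ for every model in the class. They \emph{adapt to $\mu$} if $\diam C_n=O_\pp(\eps_n(\mu))$ uniformly over $\mm(\mu,L')$, for every $L'>0$.
\end{defin}

Our positive results rest on the following property of $\mathcal L$.

\begin{prop}\label{prop:loss}
For every $\eta>0$ there is a constant $C$ such that, for all $n\ge2$ and all models in $\mm(\la,L)$, with probability at least $1-\eta$,
\[
\big|\mathcal L(g^{(k)})-\|v-g^{(k)}\|_2^2\big|\le\tfrac12\|v-g^{(k)}\|_2^2+C\rho_n^2,\qquad k=1,\ldots,n.
\]
\end{prop}

The exact asymptotics involve a control problem. Call a path $g$ on $[0,T]$ \emph{admissible} if $[g]_\la\le1$ and $g(0)=\cdots=g^{(r)}(0)=0$. Such a path is extended by zero to negative times. Let $B$ be a Brownian motion, let $\mathcal G_T$ be the set of processes adapted to $B$ with admissible paths, and put
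\[
J(T)=\inf_{g\in\mathcal G_T}\ee\int_0^T(B_s-g_s)^2\,\dd s .
\]

\begin{prop}\label{prop:J}
The limit $J_\la=\lim_{T\to\infty}J(T)/T$ exists, equals $\sup_TJ(T)/T$, and lies in $(0,\infty)$. Moreover, $J_1=1/2$.
\end{prop}

For $\la=1$ this is the long-run version of the bounded velocity follower problem of \cite{benes}.

\subsection{Coverage, detection and adaptation}

\begin{thm}\label{thm:upper}
Let $\alpha\in(0,1)$, and let $C_0$ be large enough, depending on $\alpha,\la,\bar\mu,L,\kappa,\mathcal K$ and $\bar b$.
\begin{enumerate}[(a)]
\item The ball \eqref{ball} is honest at level $1-\alpha$ over $\mm(\la,L)$. For all $\mu\in[\la,\bar\mu]$ and $L'>0$,
\[
\widehat R=O_\pp\big(\eps_n(\mu)\vee\rho_n\big)\quad\text{uniformly over }\mm(\mu,L').
\]
\item If only exogenous models are allowed and $2^{j_n}\asymp n^{2/(4\la+1)}$, then (a) holds with $\rho_n$ replaced by $n^{-2\la/(4\la+1)}$, both in \eqref{ball} and in the conclusion.
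\end{enumerate}
\end{thm}

To see whether $\rho_n$ can be improved, consider tests $\psi$ of the hypothesis $v\equiv1$. Separation from the null is now a random event. As in \cite{bull}, we count an error when it occurs and the test accepts:
\[
\beta_n(\alpha,c,L)=\inf_{\psi:\,\pp_1(\psi=1)\le\alpha}\ \sup_{\mm_0(\la,L)}\pp\big(\psi=0,\ \|v-1\|_2\ge c\rho_n\big).
\]

\begin{thm}\label{thm:sharp}
For all $\la>1/2$, $L>0$, $c>0$ and $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}\beta_n(\alpha,c,L)=\Phi\big(z_\alpha-d(c,L)\big),\qquad
d(c,L)=L\sqrt{\frac{J_\la}2}\left(\frac{c^2}{\sqrt2\,L}\right)^{2\la/(2\la-1)} .
\]
For $\la=1$ we have $\rho_n=n^{-3/8}$ and $d(c,L)=c^4/(4L)$.
\end{thm}

\begin{thm}\label{thm:window}
Let $\alpha<1/2$. If $C_n$ is honest at level $1-\alpha$ over $\mm(\la,L)$, then for every $c>0$
\begin{equation}\label{diamlower}
\liminf_{n\to\infty}\pp_1(\diam C_n\ge c\rho_n)\ge1-\alpha-\Phi\big(d(c,L)-z_\alpha\big).
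\end{equation}
Honest confidence sets that adapt to $\mu\ge\la$ exist if and only if
\[
\mu\le2\la-\tfrac12 ,
\]
and one ball adapts to all such $\mu$ simultaneously.
\end{thm}

\begin{cor}\label{cor:bayes}
Let $1/2<\la\le\bar\mu=1$ and $\alpha<1/2$, and take $C_0$ as in Theorem~\ref{thm:upper}. For any data-dependent choice of $m$, the ball $D_m$ has posterior mass at least $1-\alpha$ and is honest at level $1-\alpha$ over $\mm(\la,L)$. For every $\mu\in[\la,1]$, the radius of $D_{\hat m}$ is $O_\pp(\eps_n(\mu)\vee\rho_n)$ uniformly over $\mm(\mu,L')$.

In particular, $D_{\hat m}$ adapts to the whole range $[\la,1]$ if $\la\ge3/4$. If $\la<3/4$, no honest set does.
\end{cor}

\subsection{Discussion}

\begin{rem}
The negative part of Corollary~\ref{cor:bayes} applies to every prior and every tuning rule, including the DIC and marginal likelihood rules of \cite{gmss}. For exogenous volatility, Theorem~\ref{thm:upper}(b) gives adaptation to $[\la,1]$ for all $\la>1/2$. Independence of $v$ and $W$ is therefore a substantive assumption for uncertainty quantification, although by \eqref{risk} below it is not needed for the estimation rate.
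\end{rem}

\begin{rem}
In our least favourable models, $v$ on $I_i$ is a function of the earlier squared returns and of variables drawn at time zero. Thus the loss of half a derivative already occurs for feedback of ARCH type, with conditionally Gaussian returns.
\end{rem}

\begin{rem}
If $\la\le1/2<\la'\le1$, then $\mm(\la',L)\subset\mm(\la,L)$. Letting $\la'$ decrease to $1/2$ in Theorem~\ref{thm:window} shows that a set honest over $\mm(\la,L)$ adapts to no $\mu>1/2$. We do not determine the optimal diameter for $\la\le1/2$.
\end{rem}

\begin{rem}
The exact constant is proved for a simple null and zero drift, and we have a closed form for $J_\la$ only at $\la=1$. The constant $C_0$ is not optimised. Corollary~\ref{cor:bayes} provides honest balls for DIC and the marginal likelihood, but proves the optimal radius only for $\hat m$.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}
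By the Arzel\`a--Ascoli theorem and Ehrling's lemma, for every $\eta>0$ there is $C_\eta$ such that functions on $[0,1]$ satisfy
\begin{equation}\label{interp}
\max_{j\le r}\|f^{(j)}\|_\infty\le\eta[f]_\la+C_\eta\|f\|_2 .
\end{equation}
Hence $|v_t-v_u|\lesssim|t-u|^{\la\wedge1}$ under Assumption~\ref{standing}. Likewise, for $\mu\ge\la$ each $\mm(\mu,L')$ is contained in some $\mm(\la,L'')$.

As in \cite{gmss}, Girsanov's theorem removes the drift. It gives an equivalent measure $\pp^0$ under which $b=0$, and $\dd\pp/\dd\pp^0$ has second moment at most $\exp(\bar b^2/\kappa)$ under $\pp^0$. Thus $\pp(E)\lesssim\pp^0(E)^{1/2}$ for all events $E$. The change of measure preserves Assumption~\ref{standing}(c) and exogeneity, so we assume $b=0$ from now on.

Put $V_i=v_{t_{i-1}}$, $\zeta_i=\sqrt n(W_{t_i}-W_{t_{i-1}})$ and $\xi_i=V_i(\zeta_i^2-1)$. The Burkholder--Davis--Gundy inequality, applied to $Z_i-\sqrt{V_i}\zeta_i$, gives for every $p\ge2$
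\begin{equation}\label{dec}
U=V+\xi+\varrho,\qquad \ee\big[|\varrho_i|^p\mid\mathcal F_{t_{i-1}}\big]^{1/p}\lesssim n^{-(\la\wedge1)}\le\rho_n^2 .
\end{equation}
The last inequality uses $\la+1/(4\la)\ge1$.

Fit a polynomial of degree at most $q$ to $l>q$ consecutive entries of $U$, and let $\tilde V_i$ be its value at one of these indices or at the next one. This is a linear rule that reproduces polynomials. By equivalence of norms on polynomials, the sum of its squared weights is $O(1/l)$, so the sum of its absolute weights is $O(1)$. Taylor's formula, Burkholder's inequality and \eqref{dec} give
\begin{equation}\label{ls}
\|\tilde V_i-V_i\|_{L^p}\lesssim(l/n)^\mu+l^{-1/2}\quad\text{on }\mm_0(\mu,L'),\quad \la\le\mu\le q+1 .
\end{equation}

\subsection{Honest balls}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Replace $U$ by $V+\xi$ in $\mathcal L(g)$, and $v$ by $V$ in $\|v-g\|_2^2$. By \eqref{dec}, the supremum of the resulting changes over $0\le g\le\mathcal K$ has mean $O(\rho_n^2)$. After the replacement,
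\begin{multline}\label{expand}
\mathcal L(g)-\|V-g\|_2^2=2\langle V-g,\xi\rangle-\|V-PV\|_2^2-2\langle V-PV,\xi\rangle\\
+\Big\{\|P\xi\|_2^2-\frac2{3n}\sum_iP_{ii}V_i^2\zeta_i^4\Big\}.
\end{multline}
Only the first term on the right depends on $g$.

Taylor's formula gives $\|V-P_jV\|_2\lesssim2^{-j\la}$, so the second term is $O(1/n)$. The term in braces equals
\[
\frac1n\sum_i\Big[P_{ii}\big(\xi_i^2-\tfrac23V_i^2\zeta_i^4\big)+2\xi_i\sum_{l<i}P_{il}\xi_l\Big].
\]
These summands are martingale differences. The second moment of the sum is therefore bounded by a multiple of $n^{-2}\sum_{i,l}P_{il}^2=n^{-2}\operatorname{tr}P\lesssim\rho_n^4$.

The third term is not a martingale, because $PV$ anticipates the noise. However, the ranges of the $P_j$ increase to $\mathbb R^n$, and $\ee\|P_j\xi\|_2^2\lesssim2^j/n$. Since $\la>1/2$,
\begin{align*}
\ee|\langle V-PV,\xi\rangle|&\le\sum_{j\ge j_n}\ee|\langle V-P_jV,P_{j+1}\xi\rangle|\\
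&\lesssim n^{-1/2}\sum_{j\ge j_n}2^{-j(\la-1/2)}\lesssim\rho_n^2 .
\end{align*}

For the first term we use $\ee\exp(t(\zeta_i^2-1))\le\exp(2t^2)$ for $|t|\le1/4$. Each $g=g^{(k)}$ is predictable. With $\theta=1/(8\mathcal K^2)$ it follows that
\[
\ee\exp\Big(\theta n\big\{\pm\langle V-g,\xi\rangle-\tfrac14\|V-g\|_2^2\big\}\Big)\le1 .
\]
Thus, with probability at least $1-\eta/2$, all $n$ forecasts satisfy
\[
2|\langle V-g,\xi\rangle|\le\tfrac12\|V-g\|_2^2+\frac{2\log(4n/\eta)}{\theta n}.
\]
As $(\log n)/n\lesssim\rho_n^2$, Markov's inequality for the other terms finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On the event of Proposition~\ref{prop:loss},
\begin{equation}\label{oracle}
\|v-\hat v\|_2^2\le2\mathcal L(\hat v)+2C\rho_n^2\le3\min_k\|v-g^{(k)}\|_2^2+4C\rho_n^2 .
\end{equation}
Taking $\eta=\alpha$ and $C_0\ge2C$ proves honesty. By \eqref{ls}, for $k\asymp n^{2\mu/(2\mu+1)}$,
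\begin{equation}\label{risk}
\ee\|v-g^{(k)}\|_2^2\lesssim\Big(\frac kn\Big)^{2\mu}+\frac1n\sum_{i=1}^n\frac1{k\wedge i}\lesssim\eps_n(\mu)^2 .
\end{equation}
Now apply \eqref{oracle} on $\mm(\la,L'')\supset\mm(\mu,L')$, with $\eta$ arbitrary. This proves (a).

For (b), redefine $V_i=n\int_{I_i}v_t\,\dd t$ and $\zeta_i=Z_i/\sqrt{V_i}$. The $\zeta_i$ are i.i.d.\ standard normal given $\mathcal F_0$, and $\varrho=0$. Also $\|v-g\|_2^2=\|V-g\|_2^2+O(1/n)$ by orthogonality. Conditioning on $\mathcal F_0$ shows that the third term in \eqref{expand} has second moment $O(2^{-2j_n\la}/n)$. Hence Proposition~\ref{prop:loss} holds with $\rho_n^2$ replaced by
\[
2^{-2j_n\la}+\frac{2^{j_n/2}+\log n}n\asymp n^{-4\la/(4\la+1)},
\]
and the rest of the argument is unchanged.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:sharp}}
Both halves of the proof use the same scales. Write $d=d(c,L)$. Choose integers $M=M_n$, and put $h=M/n$ and $a=Lh^\la$, so that
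\[
h\sim\Big(\frac{c^2}{\sqrt2L}\Big)^{2/(2\la-1)}n^{-1/(2\la)}.
\]
Then $M\to\infty$, $a\asymp n^{-1/2}=o(\rho_n)$, and
\begin{equation}\label{scales}
a\sim c^2\rho_n^2\sqrt{M/2},\qquad \tfrac12na^2J_\la\to d^2 .
\end{equation}
For a fixed integer $T$, block $k$ is the interval $[kTh,(k+1)Th]$, where $0\le k<K=\lfloor1/(Th)\rfloor$. On it we use local time $s\in[0,T]$, given by $t=(kT+s)h$, and the observed walk
\[
\widehat B^k_s=(2M)^{-1/2}\sum_{1\le l\le Ms}(U_{kTM+l}-1).
\]

\emph{Step 1: the test.} Fix $\eta\in(0,1)$, and choose $T$ with $J(T)>(1-\eta)^2J_\la T$. Let $e^T$ be the optimal residual of Lemma~\ref{lem:opt}. Approximate $e^T/\sqrt{J(T)}$ in $L^2(\Omega\times[0,T])$ by a process
\[
e_s(B)=\sum_{j}\ind_{(s_j,s_{j+1}]}(s)\,\Psi_j(B_{s_1},\ldots,B_{s_j}),\qquad \ee\int_0^Te_s(B)^2\,\dd s=1 .
\]
Here $0=s_0<s_1<\cdots$ is a finite rational partition of $[0,T]$. The $\Psi_j$ are bounded, with bounded first and second derivatives, and they can be taken odd because $e^T$ is odd. Put
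\[
A=\ee\int_0^Te_s(B)B_s\,\dd s,\qquad G=\sup_{g\in\mathcal G_T}\ee\int_0^Te_s(B)g_s\,\dd s\ge0.
\]
The set $\mathcal G_T$ is bounded. By \eqref{vi}, a sufficiently close approximation therefore satisfies
\begin{equation}\label{AG}
A-G\ge(1-\eta)\sqrt{J_\la T}.
\end{equation}
We choose $M$ so that all $Ms_j$ are integers, and define
\[
\hat e^k_s=e_s(\widehat B^k)-\ee_1e_s(\widehat B^k),\qquad H_k=\int_0^T\hat e_s^k\,\dd\widehat B^k_s,\qquad \mathcal S_n=K^{-1/2}\sum_{k<K}H_k .
\]
Let $u_n=n^{-1/2+1/(4\la+1)}$, so that $a=o(u_n)$ and $u_n\sqrt M\to0$. Take $2^{j}\asymp n^{1/(2\la+1)}$. Our test rejects if
\[
\mathcal S_n>z_\alpha+\eta\qquad\text{or}\qquad\|P_jU-1\|_\infty>u_n/2 .
\]

Consider any sequence of models in $\mm_0(\la,L)$, and put $f=v-1$. The ratio $\eps_n(\la)/u_n$ is a negative power of $n$, so \eqref{ls} with large $p$ gives $\|P_jU-v\|_\infty=o_\pp(u_n)$. Thus the second criterion has vanishing level, and the probability of accepting while $\|f\|_\infty>u_n$ tends to zero. It remains to study $\mathcal S_n$ under $\pp_1$ and on the event
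\[
E_n=\{\|f\|_\infty\le u_n,\ \|f\|_2\ge c\rho_n\}.
\]

\emph{Step 2: one block.} Write $f((kT+s)h)=\pi_k(s)-ag^k_s$, where $\pi_k$ is the Taylor polynomial of degree $r$ at $s=0$. Then $\pi_k$ is $\mathcal F_{kTh}$-measurable and $g^k$ is admissible. Set
\[
f_k=\pi_k(0),\qquad p_k=\sup_{[0,T]}|\pi_k|,\qquad p_k'=\sup_{[0,T]}|\pi_k-f_k|,
\]
and let $\ee^k$ denote expectation given $\mathcal F_{kTh}$. Call block $k$ regular if $p_k\le2u_n$. For large $n$, all blocks are regular on $E_n$. The estimates in this step are uniform over regular blocks.

Let $\widetilde B^k$ be the walk formed with $\zeta_i^2$ in place of $U_i$. It is independent of $\mathcal F_{kTh}$ and has the law of $\widehat B^k$ under $\pp_1$. By \eqref{dec}, at the points $s_j$,
\begin{equation}\label{shift}
\widehat B^k_s=\widetilde B^k_s+\sqrt{M/2}\int_0^s\pi_k+O(p_k+a\sqrt M),
\end{equation}
where the remainder is measured in any conditional $L^p$-norm. The last two terms tend to zero. The central limit theorem for $\widetilde B^k$, together with its moment bounds, gives
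\begin{equation}\label{moments}
\ee^kH_k\to0,\qquad\ee^kH_k^2\to1,\qquad\ee^kH_k^4\lesssim1 .
\end{equation}

We need the mean more precisely. By the It\^o isometry,
\[
\ee^kH_k=\sqrt{M/2}\ \ee^k\int_0^T\hat e^k_s\,\big(\pi_k(s)-ag_s^k\big)\,\dd s .
\]
For $s\in(s_j,s_{j+1}]$, Taylor's formula and \eqref{shift} yield
\[
\ee^k\hat e^k_s=\sqrt{M/2}\sum_{i\le j}\ee[\partial_i\Psi_j(\widetilde B^k)]\int_0^{s_i}\pi_k+O(Mp_k^2+p_k+a\sqrt M).
\]
Here $\ee\,\partial_i\Psi_j(\widetilde B^k)\to\ee\,\partial_i\Psi_j(B)$. Gaussian integration by parts gives $\sum_is_i\,\ee\,\partial_i\Psi_j(B)=\ee[e_s(B)B_s]$. Since $p_k\sqrt M\to0$, we obtain
\[
\ee^k\int_0^T\hat e_s^k\pi_k(s)\,\dd s=\sqrt{M/2}\,\big\{Af_k^2+O(p_kp_k')+o(p_k^2)\big\}+o(a).
\]

Next, couple $\widetilde B^k$ with a Brownian motion $B$ as in Lemma~\ref{lem:couple}. The centring in $\hat e^k$ tends to zero, because the $\Psi_j$ are odd. Hence $\hat e^k_s-e_s(B)\to0$ in conditional $L^2$. Also $g^k_s-g^k_{s-\delta}\to0$ uniformly. The delayed process $g^k_{\cdot-\delta}$ is admissible, and it is adapted to a filtration that contains $\mathcal F_{kTh}$ and in which $B$ is a Brownian motion. By the first assertion of Lemma~\ref{lem:opt}(b), $\ee^k\int_0^T\hat e^k_sg^k_s\,\dd s\le G+o(1)$. Altogether,
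\begin{equation}\label{blockmean}
\ee^kH_k\ge\frac M2\big\{Af_k^2-O(p_kp_k')-o(p_k^2)\big\}-a\sqrt{M/2}\,\big(G+o(1)\big).
\end{equation}

\emph{Step 3: summation.} Let $\omega_k$ be the oscillation of $f$ on block $k$. For a fixed integer $R$, divide the blocks into groups of between $R$ and $2R$ consecutive ones. On each group, $f$ is within $C_Ra$ of a polynomial of degree $r$. The oscillation of that polynomial on one block is at most $C/R$ times its root mean square on the group. Therefore
\[
K^{-1}\sum_k\omega_k^2\le C'R^{-2}\|f\|_2^2+C_R'a^2 .
\]
As $R$ is arbitrary and $a=o(\rho_n)$, the left side is $o(\|f\|_2^2)$ uniformly on $E_n$. The interval after the last block contributes at most $Thu_n^2=o(1/n)$ to $\|f\|_2^2$, and $p_k'\le\omega_k+O(a)$. Hence, on $E_n$,
\[
K^{-1}\sum_kf_k^2\sim K^{-1}\sum_kp_k^2\sim\|f\|_2^2,\qquad K^{-1}\sum_k(p_k')^2=o(\|f\|_2^2).
\]
Now use \eqref{blockmean}, \eqref{scales}, \eqref{AG} and $MK\sim n/T$. On $E_n$ they give
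\[
K^{-1/2}\sum_k\ee^kH_k\ge a\sqrt{\frac n{2T}}\,\big(A-G-o(1)\big)\ge(1-\eta)d-o(1).
\]

In $K^{-1/2}\sum_k(H_k-\ee^kH_k)$, replace the summand of each irregular block by an independent standard normal variable. This changes nothing on $E_n$ or under $\pp_1$. Regularity of block $k$ is $\mathcal F_{kTh}$-measurable, so by \eqref{moments} and the martingale central limit theorem the modified sum tends in law to $N(0,1)$.

Under $\pp_1$ we have $\ee^kH_k=0$, and the test has level below $\alpha$ for large $n$. The sequence of models was arbitrary, so
\[
\limsup_n\beta_n(\alpha,c,L)\le\Phi\big(z_\alpha+\eta-(1-\eta)d\big).
\]
Let $\eta\downarrow0$.\qed

\subsection{A hidden conditional variance}
Let $\nu\ge5$ be an integer. Define $\mathcal T=F_\nu^{-1}\circ F_{\nu-1}$ on $(0,\infty)$, and $\mathcal T=\nu$ on $(-\infty,0]$. Given $\Gamma_1>0$ and $Z_1,\ldots,Z_n$, put
\begin{equation}\label{forward}
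\Gamma_{i+1}=\mathcal T(\Gamma_i-Z_i^2),\qquad x_i=\Gamma_i/\nu-1,\qquad\mathcal A_i=\sigma(\Gamma_1,Z_1,\ldots,Z_i).
\end{equation}
We consider two laws for $(\Gamma_1,Z_1,\ldots,Z_n)$.

The law $\qq$ is built backwards in time. Take i.i.d.\ standard normal $Z_i$ and an independent $\Gamma_{n+1}\sim\chi^2_\nu$, and set
\[
S_i=\mathcal T^{-1}(\Gamma_{i+1})>0,\qquad \Gamma_i=S_i+Z_i^2,\qquad i=n,\ldots,1 .
\]
Then \eqref{forward} holds, and the data have the same law as under $\pp_1$.

The law $\qq'$ is built forwards. Take $\Gamma_1\sim\chi^2_\nu$, and let $Z_i\sim N(0,1+x_i)$ given $\mathcal A_{i-1}$.

\begin{lemma}\label{lem:hidden}
With moments taken under $\qq$ and constants independent of $\nu$, the following hold for every $p\ge2$.
\begin{enumerate}[(a)]
\item $\ee[Z_i^2\mid\mathcal A_{i-1}]=1+x_i$, and $\mathrm{KL}(\qq\,\|\,\qq')\lesssim n/\nu^2$.
\item $\|x_i\|_{L^p}\lesssim\nu^{-1/2}$, $\|x_{i+k}-x_i\|_{L^p}\lesssim\sqrt k/\nu$, and
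\[
\Big\|x_{i+k}-x_i+\frac1\nu\sum_{l=i}^{i+k-1}(Z_l^2-1)\Big\|_{L^p}\lesssim k\nu^{-3/2}.
\]
\item $\ee\big(\sum_{i=1}^nx_i^2-2n/\nu\big)^2\lesssim n/\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By backward induction, $S_i\sim\chi^2_{\nu-1}$ is independent of $Z_1,\ldots,Z_i$, and $\Gamma_i\sim\chi^2_\nu$. Up to $\qq$-null sets, $\mathcal A_{i-1}=\sigma(\Gamma_i,Z_1,\ldots,Z_{i-1})$. Given this $\sigma$-field, $Z_i/\sqrt{1+x_i}$ is therefore one coordinate of a uniform point on the sphere of radius $\sqrt\nu$ in $\mathbb R^\nu$. It has second moment one.

Its closeness to a normal variable is classical, cf.\ \cite{diaconis}. Its density relative to $N(0,1)$ is proportional to
\[
\ell(y)=(1-y^2/\nu)_+^{(\nu-3)/2}\exp(y^2/2).
\]
We have $0\le\ell\le\exp(3/2)$, and $|\log\ell(y)|\lesssim(1+y^4)/\nu$ when $y^4\le\nu$. Thus $|\ell(y)-1|\lesssim(1+y^4)/\nu$ for all $y$. The $\chi^2$-divergence is then $O(\nu^{-2})$, and so is the Kullback--Leibler divergence. The chain rule gives (a).

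(b) Put $D(s)=\mathcal T(s)-s\ge0$ for $s>0$. Then $\Gamma_{i+1}-\Gamma_i=D(S_i)-Z_i^2$ and $\ee D(S_i)=1$. The function $D(s)$ is non-decreasing and $D(s)/s$ is non-increasing. This is due to \cite{saunders}, and we recall a short proof.

Let $Y$ have a continuous log-concave density $F'$, and let $Y'$ be independent of $Y$. The function $I=F'\circ F^{-1}$ is concave. By Jensen's inequality, the density of $Y+Y'$ at $y$ satisfies $\ee I(F(y-Y'))\le I(\pp(Y+Y'\le y))$. So the increasing map that transports the law of $Y$ to that of $Y+Y'$ has derivative at least one. Apply this to $\Gamma_i=S_i+Z_i^2$ and to $\log S_i=\log\Gamma_i+\log(S_i/\Gamma_i)$, both of which are sums of independent terms.

The two monotonicity properties imply $|D(s)-D(\nu)|\le D(\nu)|s/\nu-1|$. Taking expectations at $s=S_i$ gives $D(\nu)=1+O(\nu^{-1/2})$, and then $\|D(S_i)-1\|_{L^p}\lesssim\nu^{-1/2}$. Summation proves the displayed bound in (b). The bound on $x_i$ is a $\chi^2$ moment bound. The bound on increments follows from the displayed bound when $k\le\nu$, and from the bound on $x_i$ when $k>\nu$.

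(c) Since $\nu x_i=(Z_i^2-1)+(S_i-\nu+1)$,
\[
\sum_ix_i^2=\frac1\nu\sum_i(Z_i^2-1)^2+\frac1\nu\sum_i(S_i-\nu+1)(Z_i^2-1)-\sum_ix_i(Z_i^2-1-x_i).
\]
The first term has mean $2n/\nu$ and variance $O(n/\nu^2)$. The second is a martingale in reversed time, and the third is a martingale in forward time by (a). Each of these two has second moment $O(n/\nu)$.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:sharp}}
Keep the scales \eqref{scales} and take $\nu=\lfloor2/(c\rho_n)^2\rfloor$. Then
\[
M=o(\nu),\qquad \sqrt n=o(\nu),\qquad\nu=o(n),\qquad\sqrt{2M}/\nu\sim a .
\]
Regard $x$ as a step function, equal to $x_1$ at negative times. By Lemma~\ref{lem:hidden},
\begin{equation}\label{tv}
\|\qq-\qq'\|_{\mathrm{TV}}\to0,\qquad\|x\|_2/(c\rho_n)\to1\quad\text{in $\qq$-probability}.
\end{equation}
Fix $\eta\in(0,1-\alpha)$. We shall choose small numbers $\sigma$ and $\theta$, and a large power of two $T$, in that order. For a function $u$ on $[0,1]$, write $u^k(s)=u((kT+s)h)/a$, so that $[u^k]_\la\le[u]_\la/L$. Moments in Steps 1 and 2 are taken under $\qq$.

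\emph{Step 1: a H\"older path that follows $x$.} By Lemma~\ref{lem:hidden}(b) and $\sqrt n/\nu\asymp h^{\la-1/2}$, Lemma~\ref{lem:coarse} applies to $x$. It gives a non-anticipating functional $w$ of $x$ with
\begin{equation}\label{wbound}
[w]_\la\le\eta L,\qquad\|w\|_\infty=o(1),\qquad\sup_t\|x(t)-w(t)\|_{L^4}\le C_\eta a .
\end{equation}
The first two bounds are deterministic.

The error of $w$ has the right order. To get the right constant, we correct $w$ on each block. Couple $\widehat B^k$ with a Brownian motion $B^k$ by Lemma~\ref{lem:couple}. The auxiliary Brownian bridges are independent of $(\Gamma_1,Z_1,\ldots,Z_n)$ under both $\qq$ and $\qq'$, and we include them in every $\mathcal A_i$. Under $\qq$ the $B^k$ are independent. With $g^T$ the minimiser of Lemma~\ref{lem:opt}, define
\[
y_k(s)=x^k(0)-g^T_{s-\delta}(B^k)-w^k(s),\qquad 0\le s\le T .
\]
Because of the delay $\delta$, the value $y_k(s)$ uses only returns completed by local time $s$. Also $[y_k]_\la\le1+\eta$. Lemma~\ref{lem:hidden}(b) gives $x^k(s)-x^k(0)=-\widehat B_s^k+o(1)$ in $L^2$. Hence, uniformly in $k$ and $s$,
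\begin{equation}\label{resid}
x^k-w^k-y_k=-e^T(B^k)+o(1)\quad\text{in }L^2 .
\end{equation}

Let $s^*$ be the first $s\in[0,T]$, if any, at which $\max_{j\le r}T^{j-\la}|y_k^{(j)}(s)|\ge\theta$. If there is none, put $\tilde y_k=y_k$. If $s^*=0$, put $\tilde y_k=0$. Otherwise let $\tilde y_k$ equal $y_k$ up to $s^*$, and continue it by its Taylor polynomial of degree $r$ at $s^*$. This operation is non-anticipating, and in all cases
\begin{equation}\label{stopped}
[\tilde y_k]_\la\le1+\eta,\qquad|\tilde y_k^{(j)}|\le3\theta T^{\la-j},\quad j\le r .
\end{equation}
Let $\chi:[0,1]\to[0,1]$ be smooth, vanish outside $[\sigma,1-\sigma]$, and equal one on $[2\sigma,1-2\sigma]$. Write $\chi_T(s)=\chi(s/T)$. Define $f$ on $[0,1]$ by
\[
f^k=w^k+\chi_T\,\tilde y_k\quad\text{on block }k,
\]
and by $f=w$ after the last block.

By Leibniz's rule and \eqref{stopped}, $[\chi_T\tilde y_k]_\la\le1+\eta+C_\sigma\theta$, and the $r$th derivative of $\chi_T\tilde y_k$ is bounded by $C_\sigma\theta T^{\la-r}$. Supports in different blocks are at least $2\sigma T$ apart in local time. Hence $[f]_\la\le L(1+2\eta+C_\sigma'\theta)$, with $C'_\sigma$ independent of $T$. Given $\sigma$, we choose $\theta$ so that, deterministically,
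\begin{equation}\label{fclass}
[f]_\la\le(1+3\eta)L,\qquad\|f\|_\infty=o(1).
\end{equation}

\emph{Step 2: the tracking error.} On block $k$,
\begin{equation}\label{three}
x^k-f^k=\chi_T(x^k-w^k-y_k)+(1-\chi_T)(x^k-w^k)+\chi_T(y_k-\tilde y_k).
\end{equation}
For the first term we use \eqref{resid} and the law of large numbers, which gives
\[
h\sum_{k<K}\int_0^Te^T_s(B^k)^2\,\dd s\to\frac{J(T)}T\le J_\la\quad\text{in $\qq$-probability}.
\]
By \eqref{wbound}, the mean square of the second term, averaged over $[0,T]$, is at most $4\sigma C_\eta^2$.

For the third term put $Y_k=T^{-1}\int_0^Ty_k^2$. If $\tilde y_k\ne y_k$, then \eqref{interp}, applied to $u\mapsto T^{-\la}y_k(Tu)$, shows that $Y_k\ge c_\theta T^{2\la}$ for some $c_\theta>0$. Together with \eqref{stopped}, this gives
\[
T^{-1}\int_0^T(y_k-\tilde y_k)^2\le C_\theta\,Y_k\ind\{Y_k\ge c_\theta T^{2\la}\}.
\]
By \eqref{resid}, $Y_k/3$ is bounded by a sum of three variables. The first is $T^{-1}\int_0^Te^T(B^k)^2$, which is uniformly integrable in $T$ by Lemma~\ref{lem:opt}(c). The second is $T^{-1}\int_0^T(x^k-w^k)^2$, whose $L^2$-norm is at most $C_\eta^2$. The third has mean $o(1)$ as $n\to\infty$. Consequently,
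\[
\lim_{T\to\infty}\limsup_{n\to\infty}\max_k\ \ee\,T^{-1}\int_0^T(y_k-\tilde y_k)^2=0 .
\]

The interval after the last block contributes $o(a^2)$ to $\ee\|x-f\|_2^2$. Apply the triangle inequality to \eqref{three}, followed by Markov's inequality and \eqref{scales}. For $\sigma$ small enough, and then $T$ large enough,
\begin{equation}\label{info}
\limsup_n\qq\big(\tfrac n2\|x-f\|_2^2>(d+\eta)^2\big)\le\eta .
\end{equation}
The same bounds show that $\|x-f\|_2=O_\qq(a)$. By \eqref{tv}, $\|f\|_2/(c\rho_n)\to1$ in $\qq$-probability.

\emph{Step 3: the model and its likelihood.} The restriction of $f$ to $I_i$ is $\mathcal A_{i-1}$-measurable. Draw $\Gamma_1\sim\chi^2_\nu$ and the bridges at time zero, independently of $W$. Then solve \eqref{sde} with $b=0$ and $v=1+f$, one interval $I_i$ after another. Call the resulting model $\pp$. Under $\pp$,
\[
Z_i\mid\mathcal A_{i-1}\sim N(0,1+\bar f_i),\qquad\bar f_i=n\int_{I_i}f .
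\]
The law of each $B^k$ remains absolutely continuous with respect to Wiener measure, so $g^T(B^k)$ is well defined and admissible almost surely. By \eqref{fclass}, the model belongs to $\mm_0(\la,(1+3\eta)L)$ for large $n$.

Under $\qq'$ the variables $\zeta_i'=Z_i/\sqrt{1+x_i}$ are standard normal given $\mathcal A_{i-1}$. On $\mathcal A_n$,
\begin{equation}\label{lr}
\log\frac{\dd\pp}{\dd\qq'}=\frac12\sum_i\big\{\log(1+\gamma_i)-\gamma_i(\zeta_i')^2\big\},\qquad\gamma_i=\frac{x_i-\bar f_i}{1+\bar f_i}.
\end{equation}
The $\gamma_i$ are predictable, and $\sum_i\gamma_i^2\le(1+o(1))n\|x-f\|_2^2$. By Lemma~\ref{lem:hidden}(b), \eqref{tv} and \eqref{fclass}, there are numbers $\bar\gamma_n\downarrow0$ with $\qq'(\max_i|\gamma_i|>\bar\gamma_n)\to0$.

Put $d_1=d+2\eta$. Replace the $\gamma_i$ by zero from the first index at which $|\gamma_i|>\bar\gamma_n$ or $\frac12\sum_{l\le i}\gamma_l^2>d_1^2$. Then append finitely many independent standard normal $\zeta_i'$, with predictable coefficients $|\gamma_i|\le\bar\gamma_n$, so that $\frac12\sum\gamma_i^2=d_1^2$ exactly. Let $\log\Lambda_n$ be the right side of \eqref{lr} after these changes. By Taylor's formula and the martingale central limit theorem, $\log\Lambda_n$ tends in law to $N(-d_1^2/2,d_1^2)$ under $\qq'$.

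Let $\psi_n$ be any tests of level $\alpha$. Let $\Omega_n$ be the event that $\psi_n=0$, that $\|f\|_2\ge(1-\eta)c\rho_n$, and that no $\gamma_i$ was replaced. The data have the null law under $\qq$, so \eqref{tv} and \eqref{info} give $\liminf\qq'(\Omega_n)\ge1-\alpha-\eta$. The appended likelihood factors have conditional mean one. Hence, for every $u>0$,
\[
\pp(\Omega_n)=\ee_{\qq'}[\Lambda_n\ind_{\Omega_n}]\ge u\,\qq'(\Omega_n)-\ee_{\qq'}(u-\Lambda_n)_+ .
\]
Take $u=\exp(d_1z_{\alpha+\eta}-d_1^2/2)$ and pass to the limit. We obtain
\[
\liminf_n\beta_n\big(\alpha,(1-\eta)c,(1+3\eta)L\big)\ge\Phi\big(z_{\alpha+\eta}-d(c,L)-2\eta\big).
\]
Apply this with $c/(1-\eta)$ and $L/(1+3\eta)$ in place of $c$ and $L$, and let $\eta\downarrow0$. This completes the proof of Theorem~\ref{thm:sharp}.\qed

\subsection{The adaptation range}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $\psi$ reject when $1\notin C_n$ or $\diam C_n\ge c\rho_n$. If $\psi=0$ and $\|v-1\|_2\ge c\rho_n$, then $v\notin C_n$. So the type II error of $\psi$ is at most $\alpha$ for large $n$.

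Let $p$ exceed the left side of \eqref{diamlower}, with $\alpha+p<1$; if no such $p$ exists, \eqref{diamlower} is trivial. Along a subsequence $\psi$ has level $\alpha+p$, so Theorem~\ref{thm:sharp} gives $\Phi(z_{\alpha+p}-d(c,L))\le\alpha$. This is equivalent to $p\ge1-\alpha-\Phi(d(c,L)-z_\alpha)$, which proves \eqref{diamlower}.

As $c\downarrow0$, the right side of \eqref{diamlower} tends to $1-2\alpha>0$. If $\mu>2\la-1/2$, then $\eps_n(\mu)=n^{-1/2+1/(4\mu+2)}=o(\rho_n)$. Since $\pp_1\in\mm(\mu,L')$, adaptation to $\mu$ is impossible. If $\mu\le2\la-1/2$, then $\rho_n\le\eps_n(\mu)$, and Theorem~\ref{thm:upper} applies with $\bar\mu=2\la-1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
We have
\[
\tau_m^2=\|\bar v_m-\hat v\|_2^2+\int\|w-\bar v_m\|_2^2\,\Pi_m(\dd w).
\]
Hence $D_m\supset\widehat C_n$ for every $m$, and $\Pi_m(D_m)\ge1-\alpha$ by Markov's inequality.

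By \eqref{post}, the posterior mean on a bin is $(2\beta_0+\sum U_i)/(m_k+2\alpha_0-2)$. The posterior variance is the square of this mean divided by $\alpha_0+m_k/2-2$. So \eqref{ls} with $q=0$ gives, for $m\asymp n^{2\mu/(2\mu+1)}$,
\[
\ee\int\|w-v\|_2^2\,\Pi_m(\dd w)\lesssim(m/n)^{2\mu}+1/m\lesssim\eps_n(\mu)^2 .
\]
With \eqref{oracle} and \eqref{risk}, this yields $\tau_{\hat m}\le\tau_m=O_\pp(\eps_n(\mu)\vee\rho_n)$. The last two assertions follow from this bound and Theorem~\ref{thm:window}, since $1\le2\la-1/2$ exactly when $\la\ge3/4$.
\end{proof}

\appendix
\section{Proofs of the remaining technical results}\label{sec:app}

The first lemma tracks a rough process by a H\"older path without a logarithmic loss. It truncates each level of a one-sided Calder\'on-type decomposition.

\begin{lemma}\label{lem:coarse}
Let $\la>1/2$, $\vartheta=(2\la-1)/4$, $\eta>0$ and $h\in(0,1]$. There is a non-anticipating map $x\mapsto w$, from bounded measurable functions on $(-\infty,1]$ to smooth functions, such that always $[w]_\la\le\eta$ and $\|w\|_\infty\lesssim\eta h^\vartheta$. If $x$ is a process which for every $p\ge2$ satisfies
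\[
\|x(t)\|_{L^p}\le C_ph^{\la-1/2},\qquad\|x(t)-x(u)\|_{L^p}\le C_ph^{\la-1/2}(|t-u|+h)^{1/2},
\]
then $\sup_t\|x(t)-w(t)\|_{L^4}\le Ch^\la$, where $C$ depends only on $\la$, $\eta$ and the $C_p$.
\end{lemma}

\begin{proof}
Let $\phi$ be a smooth probability density supported in $[0,1]$. Put $\phi_j=2^j\phi(2^j\cdot)$ for $j\ge0$, and $\phi_{-1}=0$. Choose $l$ with $2^{-l-1}<h\le2^{-l}$. Write $\clip_A$ for truncation to $[-A,A]$, set $A_j=\eta'2^{-j\la}2^{-(l-j)\vartheta}$, and define
\[
w=\sum_{j=0}^l(\phi_j+\phi_{j-1})*\clip_{A_j}\big((\phi_j-\phi_{j-1})*x\big).
\]
The $j$th term has supremum norm $O(A_j)$ and seminorm $O(2^{j\la}A_j)$. The deterministic bounds follow when $\eta'$ is a small multiple of $\eta$.

Without truncation the sum telescopes to $\phi_l*\phi_l*x$, which is within $O(h^\la)$ of $x$ in $L^4$. Moreover,
\[
\|(\phi_j-\phi_{j-1})*x(t)\|_{L^p}\lesssim h^\la2^{(l-j)/2},\qquad A_j\asymp\eta'h^\la2^{(l-j)(1/2+\vartheta)} .
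\]
Since $|u-\clip_Au|\le|u|^{1+p}/A^p$, truncation changes the $j$th term by $O(h^\la2^{(l-j)(1/2-p\vartheta)})$ in $L^4$. For $p\ge1/\vartheta$ these errors sum to $O(h^\la)$.
\end{proof}

\begin{lemma}\label{lem:opt}
\begin{enumerate}[(a)]
\item The infimum $J(T)$ is attained at a unique $g^T\in\mathcal G_T$. The residual $e^T=B-g^T$ is an odd functional of $B$.
\item Let $g$ have admissible paths and be adapted to a filtration in which $B$ is a Brownian motion. Then $\ee[g\mid B]\in\mathcal G_T$, and
\begin{equation}\label{vi}
\ee\int_0^Te^T_s(B_s-g_s)\,\dd s\ge J(T).
\end{equation}
\item The variables $T^{-1}\int_0^T(e_s^T)^2\,\dd s$, $T=1,2,4,\ldots$, are uniformly integrable.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:opt} and Proposition~\ref{prop:J}]
The admissible paths form a compact, convex and symmetric subset of $C[0,T]$. Hence $\mathcal G_T$ is closed, convex, bounded and symmetric in $L^2(\Omega\times[0,T])$. The projection $g^T$ of $B$ onto it exists and is unique. Uniqueness and the symmetry $B\mapsto-B$ show that it is odd. This proves (a), and in particular $\ee e^T_s=0$.

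In (b), the increments of $B$ after time $s$ are independent of the past, so $\ee[g_s\mid B]$ depends only on $(B_u)_{u\le s}$. Conditional expectation preserves admissibility by convexity. Now \eqref{vi} is the variational inequality for the projection.

Split $[0,T]$ into intervals of lengths $T_1,\ldots,T_k$. On the $l$th interval, let $\tilde e$ be the residual $e^{T_l}$ computed from the increments of $B$ on that interval. There $e^T$ equals these increments, minus an admissible process, plus a polynomial known at the left endpoint. The polynomial is uncorrelated with $\tilde e$. So \eqref{vi} gives $\ee\int\tilde e\,e^T\ge\sum_lJ(T_l)=\ee\int\tilde e^2$, and therefore
\begin{equation}\label{super}
\ee\int_0^T(e^T-\tilde e)^2\le J(T)-\sum_lJ(T_l).
\end{equation}
Thus $J$ is non-negative and superadditive, and $J(T)/T\to\sup_TJ(T)/T=J_\la$ by Fekete's lemma. The limit is positive because $B\notin\mathcal G_1$. To see that it is finite, apply Lemma~\ref{lem:coarse} with $\eta=1$ and $h=1/T$ to $x(t)=T^{-\la}B_{Tt}$, extended by zero to $t<0$. Then $g_s=T^\la w(s/T)$ belongs to $\mathcal G_T$, and $\ee(B_s-g_s)^2$ is bounded uniformly in $s$ and $T$.

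For (c), take all $T_l$ equal to a fixed power of two $S\le T$. By Jensen's inequality, $T^{-1}\int\tilde e^2$ is bounded in $L^2$ uniformly in $T$. By \eqref{super}, $T^{-1}\ee\int(e^T-\tilde e)^2\le J_\la-J(S)/S$, which is arbitrarily small for large $S$. This proves (c).

Finally let $\la=1$, $g\in\mathcal G_T$ and $e=B-g$. Put $B'=\int\operatorname{sgn}(e)\,\dd B$, which is a Brownian motion. Tanaka's formula and $|\dot g|\le1$ give
\[
|e_s|\ge\sup_{u\le s}\{B'_s-B'_u-(s-u)\}.
\]
By Skorokhod's reflection lemma, equality holds for the solution of $\dd e=\dd B-\operatorname{sgn}(e)\,\dd s$ with $e_0=0$. This equation has a strong solution, since its drift is bounded. The right side has the law of $\sup_{u\le s}(B'_u-u)$. As $s\to\infty$, this increases to an exponential variable of rate $2$, whose second moment is $1/2$. Hence $J_1=1/2$.
\end{proof}

\begin{lemma}\label{lem:couple}
Fix an integer $T$. Let $Y_1,\ldots,Y_{MT}$ be i.i.d.\ $\chi^2_1$ variables, and put $\widetilde B_s=(2M)^{-1/2}\sum_{l\le Ms}(Y_l-1)$. There are a partition of $[0,T]$ into cells, with endpoints in $M^{-1}\mathbb Z$ and lengths at most $\delta=\delta_M\to0$, and a Brownian motion $B$, such that:
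\begin{enumerate}[(a)]
\item the increments of $B$ within a cell are functions of the $Y_l$ in that cell and of an independent Brownian bridge;
\item $\sup_{s\le T}\ee(B_s-\widetilde B_s)^2\to0$ as $M\to\infty$.
\end{enumerate}
Suppose also that $\widetilde B$ is adapted to a filtration $(\mathcal H_s)$, and that its increments after any $s\in M^{-1}\mathbb Z$ are independent of $\mathcal H_s$. Put $\mathcal H_s=\mathcal H_0$ for $s<0$. If the bridges are independent of $\mathcal H_T$, then $B$ is a Brownian motion in a filtration that contains $\mathcal H_{s-\delta}$ at time $s$.
\end{lemma}

\begin{proof}
Divide the indices into $\ell$ consecutive groups whose sizes differ by at most one. For a group of size $k$, let the increment of $B$ over the corresponding cell be $\sqrt{k/M}\,\Phi^{-1}(F_k(\sum Y_l))$, the sum being over the group. Interpolate by independent Brownian bridges. This gives a Brownian motion satisfying (a).

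For fixed $\ell$, the quantile couplings converge in $L^2$, by the central limit theorem and equality of the second moments. So the upper limit of the expression in (b) is $O(T/\ell)$. Letting $\ell$ grow slowly enough with $M$ proves (b).

For the last assertion, use at time $s$ the $\sigma$-field generated by $(B_u)_{u\le s}$ and by $\mathcal H_{s'}$, where $s'$ is the last cell endpoint not exceeding $s$. By (a), the later increments of $B$ are independent of it.
\end{proof}

\end{document}
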